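# Optimal Guidance of Unpowered Endo-Atmospheric Interceptors: The Number of Variables in an Exact Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the free-final-time interception problem of Bonalli, Hérissé and Trélat in unpowered flight, together with the homotopy that joins it to their problem of order zero. We ask how close to explicit an exact guidance law can be. Formulas may use all differentially algebraic functions, arbitrary analytic functions of at most $k$ variables, composition and implicit equations. Consider any open set of initial states and targets served by a nondegenerate family of normal extremals that do not saturate the angle of attack. We prove that a formula for the corresponding feedback needs $k\ge 6$ for the problem of order zero, $k\ge7$ once gravity is present, and $k\ge8$ if the flight time is also penalized. In particular, this feedback has no closed form. For the original problem, and for the flat-Earth version of every problem in the homotopy, the bounds are attained wherever the initial velocity is not horizontal. The result applies to globally optimal families, whose existence we prove for short missions. The proof measures the growth of the complex holonomy of one looping extremal.

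## I. Introduction

### A. Explicit Laws in Optimal Guidance

A guidance law returns the control of a vehicle as a function of its state and its target. Explicit laws such as that of [3] are cheap to evaluate, but they are derived under approximations. Bonalli, Hérissé and Trélat [1] compute exact extremals instead. They remove gravity, thrust and the curvature terms to obtain a *problem of order zero*, solve it by shooting, and restore the missing terms by continuation. Even the problem of order zero is solved numerically, starting from an approximate law obtained in [2] by linearizing and freezing the air density. To reach real time, [1] suggests storing solutions computed offline.

Two improvements suggest themselves. One could hope to solve the problem of order zero in closed form. Indeed, over a flat Earth and at constant density it is Euler's elastica problem, which is solved by elliptic integrals [4]. Failing this, one could hope to reduce the offline work to a few functions of two or three variables, combined onboard by a formula. This paper measures how far these ideas can go if the law is required to be exact.

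### B. Methodological Issues: What Counts as a Formula

Two kinds of negative results are known in control theory. Non-integrability theorems, based on [5], [6], exclude first integrals that are meromorphic on a complex domain. The closest one to our setting concerns the minimum-time Kepler problem [7]. Such theorems do not address functions defined near a single mission, where first integrals always exist. Results of the second kind concern the transcendence of the solution itself, for instance the Martinet sphere [8] or Witsenhausen's controller [9]. Neither kind allows precomputed functions of several variables.

Once such functions are allowed, the question is an analytic form of Hilbert's thirteenth problem. Continuous functions of one variable and addition represent every continuous function on a cube [10], while analytic ones do not represent every analytic function [11]. See also [12], [13] for functions of two variables. The classical argument of [11] shows that a function satisfies no algebraic partial differential equation. It is unavailable here because of the Hamilton–Jacobi equation. To our knowledge, no lower bound was known for the guidance problem, not even the absence of an elementary formula.

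### C. Statement of Contributions

All results concern unpowered flight, free final time, and nondegenerate families of normal, unsaturated extremals. The law must hold on an open set of pairs (state, target). This set may be arbitrarily small, and the positive physical constants are arbitrary.

1) *A lower bound along the whole homotopy:* An exact law needs analytic functions of at least 6, 7 or 8 variables, according to the terms present. This holds even when elementary functions, elliptic integrals, differentiation and root finding are free. Hence the law of [2] cannot be made exact by adding finitely many analytic functions of five variables.

2) *Sharpness:* For the original problem and for all flat-Earth problems, the bound is attained at non-horizontal initial velocities. It equals the number of mission parameters, eleven, minus the dimension of the evident symmetry group. With a time penalty, an exact law needs as many variables as the value function itself has after reduction by symmetry.

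We compare two estimates for the growth of a holonomy group. Growth of this kind, Kolchin's differential type, was used in [15], [16] to study Malgrange's groupoid [14] for Painlevé equations. Our passage to a limiting system is a variant of the specialization theorem of Casale and Davy [16]. The use of Kähler differentials is due to Johnson [17]. The steps specific to this paper are the computation of the growth for the guidance problem, and an argument on characteristic varieties which gains the last variable needed for sharpness.

### D. Structure of the Paper

Section II defines the problem and the admissible formulas. Section III states the theorem and derives it from the two estimates. Section IV applies it to missile interception, and Section V concludes. The longer proofs are in the Appendix.

## II. Optimal Guidance Problem

### A. Model Dynamics

We use the model of [1] with zero thrust and constant mass. The unit of length is the scale height of the atmosphere. A prime denotes the derivative with respect to the path length $s$.

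The state is $x=(r,L,\ell,\nu,\gamma,\chi)$: radius, latitude, longitude, logarithm of the speed, path angle and azimuth. We put $n=(\cos\gamma\cos\chi,\cos\gamma\sin\chi,\sin\gamma)$. The control $w=(w_2,w_3)$ satisfies $|w|\le\sin\alpha_{\max}$. For $\lambda\in[0,1]$, the dynamics are

$$
\begin{aligned}
&r'=n_3,\qquad L'=\frac{n_1}{r},\qquad \ell'=\frac{n_2}{r\cos L},\qquad \nu'=-c_d-\eta c_m|w|^2-\lambda g e^{-2\nu}n_3,\\
&\gamma'=c_mw_2+\lambda\Big(\frac1r-ge^{-2\nu}\Big)\cos\gamma,\qquad
\chi'=\frac{c_mw_3}{\cos\gamma}+\frac{\lambda}{r}\,n_2\tan L .
\end{aligned}\tag{1}
$$

Here $\eta>0$, and $c_m,c_d$ are positive multiples of $e^{-(r-r_T)}$, where $r_T$ is the radius of the Earth. The gravity $g>0$ is constant or proportional to $r^{-2}$.

We call (1) the *spherical model*. In the *flat model*, $L'=n_1$, $\ell'=n_2$, the terms in $1/r$ are deleted from $\gamma'$ and $\chi'$, and $g$ is constant.

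A *target* is $b=(r_1,L_1,\ell_1,\gamma_1,\chi_1)$, and a *mission* is $\mu=(x,b)\in\mathbb R^{11}$. The final speed and the total length $S$ are free. For a constant $C_1\ge0$, one minimizes

$$
\lambda C_1T-v(T)^2=\lambda C_1\int_0^Se^{-\nu}ds-e^{2\nu(S)} .\tag{2}
$$

In the spherical model, $\lambda=1$ is the problem (**OIP**) of [1], $\lambda=0$ is its problem of order zero, and $\lambda$ is its first continuation parameter. The endpoints of a mission lie in the chart above. In between, a trajectory may cross the vertical, using the second chart of [1].

### B. Extremals and Guidance Laws

By an *extremal* we mean a normal Pontryagin extremal with $|w|<\sin\alpha_{\max}$ throughout. Nothing below changes if the control constraint is dropped, as [1] does for $\lambda=0$. The adjoint vector satisfies $p_\nu(S)=2e^{2\nu(S)}$ and

$$
p_\gamma=2\eta p_\nu w_2,\quad p_\chi=2\eta p_\nu w_3\cos\gamma,\quad
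p_\nu'=-2\lambda ge^{-2\nu}(p_\nu n_3+p_\gamma\cos\gamma)-\lambda C_1e^{-\nu}.\tag{3}
$$

Integrating backwards shows that $p_\nu>0$. Put $\mathbf P=(p_L/r,\;p_\ell/(r\cos L),\;p_r)$ and $G^2=p_\gamma^2+p_\chi^2/\cos^2\gamma$. The maximized Hamiltonian is

$$
\begin{aligned}
H={}&\mathbf P\cdot n-c_dp_\nu+\frac{c_mG^2}{4\eta p_\nu}+\frac\lambda r\,(p_\gamma\cos\gamma+p_\chi n_2\tan L)\\
&-\lambda ge^{-2\nu}(p_\nu n_3+p_\gamma\cos\gamma)-\lambda C_1e^{-\nu}.
\end{aligned}\tag{4}
$$

In the flat model, $\mathbf P=(p_L,p_\ell,p_r)$ and the term in $\lambda/r$ is absent. Extremals lie in $\Sigma=\{H=0,\ p_\nu>0\}$, which has dimension 11.

An extremal is determined by its length and its final data $(b,\nu_1,p_b)$, subject to $H=0$. These parameters form a manifold of dimension 11. Let $E$ map them to the mission that the extremal accomplishes.

A *branch* is a local analytic inverse of $E$. It is what a shooting method with nonsingular Jacobian produces when the mission varies. A branch defines three analytic functions of $\mu$: the cost $V$, the initial adjoint vector $p$, and the initial control $w$. The last one is the *guidance law*.

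**Lemma 1.** *(a) Along every extremal, $p=p_\nu A+B$, where $A$ and $B$ are elementary vector functions of $(x,w,w')$.*

*(b) On every branch, $p=-V_x$ and $V_\ell+V_{\ell_1}=0$. If $\lambda=0$, then $V_\nu=2V$. The matrix $V_{xb}$ has rank 5 on a dense open set.*

**Proposition 1.** *Given final data of an extremal, every sufficiently short extremal with nearby final data is the unique global minimizer of its mission. A dense open subset of these extremals lies on branches.*

Both statements are proved in Appendix A. On the branches of Proposition 1, $V$ is the value function and $w$ is the optimal feedback.

### C. Formulas with Tables

A real analytic germ, in any number of variables, is *differentially algebraic* if it generates, with all its partial derivatives, a field of finite transcendence degree over $\mathbb R$. Examples are all elementary functions, Bessel functions of fixed order, and elliptic integrals as functions of all their arguments. A *table of dimension $k$* is an arbitrary real analytic germ in at most $k$ variables.

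**Definition.** $\mathcal S_k$ is the smallest class of germs that contains the differentially algebraic germs and the tables of dimension $k$, and is closed under composition and under solving systems of implicit equations with nonsingular Jacobian. A vector function belongs to $\mathcal S_k$ if all its components do.

By the chain rule, $\mathcal S_k$ is closed under differentiation. A function that belongs to $\mathcal S_k$ at one point does so at all nearby points. We regard $\mathcal S_0$ as the class of closed forms.

## III. The Number of Variables of an Exact Guidance Law

### A. Main Result

Define

$$
k_*=\begin{cases}6&\text{if }\lambda=0,\\ 7&\text{if }\lambda>0,\ C_1=0,\\ 8&\text{if }\lambda>0,\ C_1>0.\end{cases}\tag{5}
$$

**Theorem 1.** *Consider any branch of problem (1)–(2), in the spherical or the flat model.*

*(i) At every mission of the branch, none of $V$, $p$, $w$ belongs to $\mathcal S_{k_*-1}$.*

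*(ii) If $\lambda=1$, or if the model is flat, then $V$, $p$ and $w$ belong to $\mathcal S_{k_*}$ at every mission of the branch with $\gamma\ne0$.*

The idea for (i) is that a formula for $w$ imposes many algebraic relations on the derivatives of the extremal flow. These relations survive analytic continuation to infinite speed and to a flat Earth. There we find an explicit extremal whose holonomy is too large to satisfy them.

### B. The Reduced Extremal System and Its Holonomy

We replace $(\gamma,\chi,p_\gamma,p_\chi)$ by the nodal variables of celestial mechanics (see [20]). These are angles $\theta,\Omega$, canonically conjugate to $G,p_\chi$, defined by $\cos\iota=p_\chi/G$ and

$$
n_1+in_2=e^{i\Omega}(\cos\theta+i\cos\iota\sin\theta),\quad n_3=\sin\iota\sin\theta,\quad p_\gamma\cos\gamma=G\sin\iota\cos\theta .\tag{6}
$$

A point of $\Sigma$ is *generic* if $G$, $\gamma$ and $\theta'$ are nonzero there. Generic points are dense (Appendix B.1).

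Introduce the constant $\kappa=2\sqrt{\eta c_d/c_m}$ and the variables

$$
\rho=\sqrt{\frac{c_mc_d}{\eta}},\quad \varpi=\kappa p_\nu,\quad q=\frac G\varpi,\quad j=\frac{p_\chi}\varpi,\quad \Pi=\frac{p_r}{\rho\varpi},\quad \epsilon=\lambda ge^{-2\nu},\quad \delta=\frac{\lambda C_1e^{-\nu}}{\varpi}.\tag{7}
$$

Consider the flat model on the invariant set $p_\ell=0$, and put $m=p_L/\varpi$. With $\cos\iota=j/q$, the function $K=H/\varpi$ reads

$$
K=\rho\Big(\frac{q^2-1}2+\Pi n_3\Big)+\Psi,\qquad \Psi=mn_1-\epsilon U-\delta,\qquad U=\sin\iota\Big(\frac{\sin\theta}\kappa+q\cos\theta\Big).\tag{8}
$$

By (3), $\varpi'=-\Theta\varpi$ with $\Theta=\kappa(2\epsilon U+\delta)$. Hamilton's equations give

$$
\begin{aligned}
&\theta'=K_q,\qquad \Omega'=K_j,\qquad j'=-K_\Omega+\Theta j,\qquad \rho'=-\rho n_3,\qquad \Pi'=-\Psi/\rho+\Theta\Pi,\\
&m'=\Theta m,\qquad \epsilon'=-2\nu'\epsilon,\qquad \delta'=(\Theta-\nu')\delta,\qquad \nu'=-\tfrac12\kappa\rho(1+q^2)-\epsilon n_3 .
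\end{aligned}\tag{9}
$$

Solve $K=0$ for $q$ near 1, and take $\theta$ as independent variable. This gives a $2\pi$-periodic system for

$$Y=(\rho,\Pi,\Omega,j,m,\epsilon,\delta).$$

We omit $\epsilon$ if $\lambda=0$, and we omit $\delta$ if $\lambda C_1=0$. Thus $Y$ has $k_*-1$ components.

The system has the solution $Y_*(\theta)=(2+\cos\theta,0,\dots,0)$, which is a vertical loop flown at infinite speed. The system is holomorphic along $Y_*$ for all complex $\theta$ with $\cos\theta\ne-2$.

Fix a real $\theta_0$. Continuing solutions along such complex paths, from $\theta_0$ to $\theta_0+2\pi\mathbb Z$, defines a group $\Gamma$ of germs of biholomorphisms fixing $Y_*(\theta_0)$. Let $\Gamma_N$ be the Zariski closure of the group of their $N$-jets.

**Proposition 2.** *Consider either model, and let $k\ge1$. Let $V(x,b)$ be an analytic germ with $H(x,-V_x)=0$ and $\operatorname{rank}V_{xb}=5$. Suppose that at the base point, $(x,-V_x)$ is a generic point of $\Sigma$ with angle $\theta_0$. Suppose that for each $N$, all derivatives of $V$ of order at most $N$ are affine combinations of $O(N^{k-1})$ of them, with coefficients in $\mathcal S_k$. Then $\dim\Gamma_N=O(N^{k-1})$.*

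**Proposition 3.** *For every real $\theta_0$ there is $c>0$ such that $\dim\Gamma_N\ge cN^{k_*-1}$ for large $N$.*

These are proved in Appendices B and C, respectively.

### C. Proof of the Lower Bound

Let $k=k_*-1$. If $V\in\mathcal S_k$, then $p\in\mathcal S_k$ by Lemma 1. If $p\in\mathcal S_k$, then $w\in\mathcal S_k$ by (3). So assume that $w\in\mathcal S_k$ at some mission. After moving the mission slightly, $V_{xb}$ has rank 5 and the initial point is generic.

The function $w'=w_x\,x'$ belongs to $\mathcal S_k$. By Lemma 1,

$$
V_{x_i}=A_iV_\nu-B_i\quad(x_i\neq\nu),\qquad V_{\ell_1}=-V_\ell,
$$

with $A_i,B_i\in\mathcal S_k$. By induction, every derivative of $V$ of order at most $N$ is an affine combination, with coefficients in $\mathcal S_k$, of the derivatives of order at most $N$ in $\nu,r_1,L_1,\gamma_1,\chi_1$. There are $O(N^5)$ of these.

If $\lambda>0$, then $5\le k-1$. If $\lambda=0$, the equation $V_\nu=2V$ leaves $O(N^4)$ derivatives, and $4=k-1$. In both cases Proposition 2 gives $\dim\Gamma_N=O(N^{k_*-2})$, which contradicts Proposition 3. ∎

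### D. Proof of the Upper Bound

Under the assumptions of (ii), the following transformations preserve $\Sigma$ and commute with its flow:

- the three-dimensional group of rotations of the Earth, or of horizontal rigid motions in the flat model;
- the positive rescalings of $p$, if $\lambda C_1=0$;
- the translations of $\nu$, if $\lambda=0$.

They form a group $\mathcal G$ of dimension $11-k_*$, which acts by elementary formulas. Local coordinates on its orbits are $L,\ell,\chi$, together with $p_\nu$ and $\nu$ when the corresponding symmetries are present.

Fix these coordinates and $r$ at their initial values. This defines a slice of $\Sigma$ of dimension $k_*-1$, with coordinates $y$. Since $r$ is invariant and $r'=\sin\gamma\ne0$, the slice is complementary to the orbits and the flow together.

Let $\Phi(s,y)$ be the flow starting from the slice, and let $t(s,y)$ be the elapsed time. Near $s=0$ and near $s=S$, their components are tables of dimension $k_*$. Nearby arcs of the flow are parametrized by $(a,y,s_0,s_1)$ with $a\in\mathcal G$, and their endpoints are $a\Phi(s_0,y)$ and $a\Phi(s_1,y)$.

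Prescribing the mission and the condition $p_\nu(S)=2e^{2\nu(S)}$ gives twelve equations for these twelve unknowns. They are nonsingular by the definition of a branch. Hence the unknowns belong to $\mathcal S_{k_*}$, and so does

$$V=\lambda C_1\big(t(s_1,y)-t(s_0,y)\big)-e^{2\nu_1}.$$

The same follows for $p$ and $w$. ∎

## IV. Application: Endo-Atmospheric Missile Interception

After burnout, the missile simulated in [1] obeys (1) with $\lambda=1$. The free-time experiments of [1] use $C_1=0$ and $C_1=1$. On every branch, Theorem 1 gives the following values at missions with $\gamma\ne0$.

| Problem | Least $k$ with $w\in\mathcal S_k$ |
|---|---|
| Order zero, flat model | 6 |
| Order zero, as written in [1] | at least 6 |
| Unpowered (**OIP**), $C_1=0$ | 7 |
| Unpowered (**OIP**), $C_1>0$ | 8 |

The law of [2] is elementary, so it cannot agree with the guidance law of any branch. The obstruction is already present without gravity and over a flat Earth. Comparison with the elastica shows that the variation of density alone creates it.

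The two estimates also restrict integration by quadratures, even locally.

**Corollary 1.** *Let $\lambda>0$. At no point of $\Sigma$ are there germs $F_1,\dots,F_5\in\mathcal S_{k_*-1}$ such that $H,F_1,\dots,F_5$ Poisson commute and $\det\partial(H,F)/\partial p\ne0$.*

*Proof.* Suppose that they exist, and move to a generic point. The sets $\{H=0,\ F=b\}$ are Lagrangian graphs $p=-V_x(x,b)$, with $V_x\in\mathcal S_{k_*-1}$ and $\operatorname{rank}V_{xb}=5$. Only $O(N^5)$ derivatives of $V$ of order at most $N$ involve no $x$-derivative, and $5\le k_*-2$. Propositions 2 and 3 are then in contradiction. ∎

## V. Conclusions and Perspectives

For unpowered, free-time interception along nondegenerate unsaturated extremals, we have determined how many variables an exact analytic guidance law needs. For the original problem, no reduction is possible beyond the one given by symmetry.

The theorem concerns exact formulas. It does not bound the size of a table that achieves a given tolerance, and a quantitative version would be useful. We have not treated the boost phase, fixed final time or saturated arcs. For the spherical model with $\lambda<1$, where the homotopy breaks the rotational symmetry, we have proved only the lower bound.

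## Appendix

### A. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* (a) By (3), the quantities $p_\gamma,p_\chi,p_\nu',p_\gamma',p_\chi'$ are affine in $p_\nu$, with coefficients elementary in $(x,w,w')$. The equation $H=0$ and the adjoint equations for $p_\gamma$ and $p_\chi$ then express $\mathbf P\cdot n$, $\mathbf P\cdot\partial_\gamma n$ and $\mathbf P\cdot\partial_\chi n$ in the same way. The vectors $n,\partial_\gamma n,\partial_\chi n$ are independent, so this determines $\mathbf P$.

(b) The first variation formula gives $V_x=-p$ and $V_b=p_b$. A shift of longitude maps extremals to extremals and preserves the cost. If $\lambda=0$, the map $(\nu,p)\mapsto(\nu+a,e^{2a}p)$ also preserves extremals, and multiplies the cost by $e^{2a}$. Local uniqueness of the inverse of $E$ gives the two identities.

For the rank, fix $b$, and let $H_1(\nu_1,p_b)$ be the final value of $H$ with $p_\nu=2e^{2\nu_1}$. On a branch, $x\mapsto(\nu_1,p_b)$ is a submersion onto an open part of $\{H_1=0\}$. Hence $x\mapsto p_b=V_b$ has rank 5 wherever $\partial H_1/\partial\nu_1\ne0$.

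This derivative does not involve $\mathbf P$. It is a Laurent polynomial in $e^{\nu_1}$ with leading term $-4c_de^{2\nu_1}$. Since $\nu_1,p_\gamma,p_\chi$ vary freely on $\{H_1=0\}$, it is nonzero on a dense open set. ∎

*Proof of Proposition 1.* We use the classical calibration argument. Write $x=(\hat x,\nu)$ and $x_1=(b,\nu_1)$. Choose an affine function $f$ of $(r,L,\ell)$ that vanishes at $b$ and has $f'>0$ near $x_1$.

The method of characteristics gives a solution of $H(x,-W_x)=0$ on a small closed ball $\mathcal B$ around $x_1$, with

$$W=-e^{2\nu}-p_b\cdot(\hat x-b)\ \text{ on }\{f=0\},\qquad -W_x(x_1)=(p_b,2e^{2\nu_1}).$$

Along any trajectory in $\mathcal B$ we have $\lambda C_1e^{-\nu}+W'\ge0$, with equality only for the maximizing control. Such a trajectory meets $\{f=0\}$ at most once. So a short extremal with the given final data is the unique minimizer among trajectories in $\mathcal B$.

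By (1), the cost of any trajectory equals a function of the mission plus

$$\int_0^S\big(\lambda C_1e^{-\nu}+2e^{2\nu}(c_d+\eta c_m|w|^2)\big)\,ds .$$

The integrand is positive, and on $\mathcal B$ it dominates a multiple of $|x'|$. The integral is therefore bounded away from zero on trajectories that start near $x_1$ and leave $\mathcal B$. On the extremal it is $O(S)$. This proves global optimality and uniqueness for small $S$, locally uniformly in the final data.

By Lemma 1(a) and the final condition on $p_\nu$, the trajectory determines the extremal. Hence $E$ is injective on an open set. By the constant rank theorem, it is nonsingular on a dense open subset. ∎

### B. Proof of Proposition 2

#### 1) Coordinates

In the spherical model put $R=r_T$, $\tau=1/R$, $z=r-R$, $m=p_L/(R\varpi)$ and $\bar m=p_\ell/(R\varpi)$. Then $\rho=\rho_0e^{-z}$ for a constant $\rho_0$, and

$$
\frac H\varpi=\rho\Big(\frac{q^2-1}2+\Pi n_3\Big)-\epsilon U-\delta
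+\frac{mn_1+\bar mn_2/\cos L+\lambda\tau q\,(\sin\iota\cos\theta+n_2\cos\iota\tan L)}{1+\tau z}.
$$

Moreover, $g_r/g$ is $0$ or $-2\tau/(1+\tau z)$. Where $n_3\ne0$, the equation $H=0$ determines $\Pi$. Put

$$\mathbf y=(z,RL,R\ell,\iota,\Omega,q,m,\bar m,\epsilon,\delta),$$

with the same omissions as for $Y$. Then $\theta'$, $\mathbf y'$ and $Y$ are meromorphic functions of $(\theta,\mathbf y,\tau)$ on the whole complex space.

For $\iota=\pi/2$, the function $\theta'$ equals $\rho q$ plus terms free of $q$. So it does not vanish identically, and generic points are dense. We obtain a meromorphic system

$$
d\mathbf y/d\theta=F(\theta,\mathbf y,\tau),\tag{10}
$$

which for $\tau=0$ is that of the flat model.

Near the given point of $\Sigma$ we use coordinates $(\theta,y_1,\dots,y_{10})$. Here $y$ is the value of $\mathbf y$ where the trajectory of the flow crosses $\theta=\theta_0$. If $\epsilon$ or $\delta$ is omitted, we complete $y$ by the value there of $\nu$ or $\varpi$, respectively. The function $Y$ does not depend on these extra coordinates.

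Since $V_{xb}$ has rank 5, the map $\mu\mapsto(x,-V_x)$ is a local diffeomorphism onto $\Sigma$. So $\mu$ is a function of $(\theta,y)$. Differentiating the Hamilton–Jacobi equation in $x$ and in $b$ gives Jacobi's theorem: $b$ and $V_b$ depend only on $y$, and $H_p$ spans $\ker V_{bx}$.

#### 2) The Differentials of a Formula

Let $\mathcal M$ be the field of meromorphic germs in $(\theta,y)$, and let $\mathcal K$ be the field of meromorphic germs in $y$. Let $\mathcal E$ be the $\mathcal M$-vector space of Kähler differentials $\mathrm df$ of $\mathcal M$ over $\mathcal K(\theta)$. Elements of $\mathcal M$ are algebraically independent over $\mathcal K(\theta)$ exactly when their differentials are linearly independent.

Write $\partial_0=\partial_\theta$ and $\partial_i=\partial_{y_i}$. The Leibniz rule and $\partial_i\,\mathrm df=\mathrm d\,\partial_if$ make $\mathcal E$ a module over $\mathcal D=\mathcal M[\partial_0,\dots,\partial_{10}]$ [17].

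Filter a finitely generated $\mathcal D$-module by the order of the derivatives of its generators. Its *characteristic variety* $\operatorname{Ch}$ is the support of the associated graded module over $\mathcal M[\xi_0,\dots,\xi_{10}]$. We use the following standard facts, from [18] and the theory of Hilbert polynomials:

- $\mathcal D$ is Noetherian, and $\operatorname{Ch}$ does not depend on the generators.
- The characteristic variety of a module is the union of those of any submodule and of the quotient.
- For large $N$, the dimension of the span of the derivatives of order at most $N$ of the generators is a polynomial in $N$ of degree $\dim\operatorname{Ch}$.

Call $\omega\in\mathcal E$ *thin* if

$$\dim\big(\operatorname{Ch}(\mathcal D\omega)\cap\{\xi_0=0\}\big)\le k-1 .$$

The thin elements form a submodule $\mathcal T$. If the image of $\mathcal D\omega$ in $\mathcal E/\mathcal T$ has $\dim\operatorname{Ch}\le k-1$, then $\omega$ is thin, because $\mathcal D\omega\cap\mathcal T$ is finitely generated.

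Let $f$ be an analytic germ with partial derivatives $f_l$. For a tuple $\zeta$ of analytic germs in $(\theta,y)$ such that $f\circ\zeta$ is defined, put

$$\omega(f,\zeta)=\mathrm d(f\circ\zeta)-\sum_l(f_l\circ\zeta)\,\mathrm d\zeta_l .$$

Direct computation gives

$$
\partial_i\,\omega(f,\zeta)=\sum_l(\partial_i\zeta_l)\,\omega(f_l,\zeta),\tag{11}
$$

$$
\omega(f\circ h,\zeta)=\omega(f,h\circ\zeta)+\sum_l(f_l\circ h\circ\zeta)\,\omega(h_l,\zeta).\tag{12}
$$

**Lemma 2.** *If $f\in\mathcal S_k$, then $\omega(f,\zeta)$ is thin for every $\zeta$. If $f$ is differentially algebraic, then $\omega(f,\zeta)$ lies in a submodule of finite dimension over $\mathcal M$.*

*Proof.* Let $f$ be differentially algebraic. Algebraic relations persist under substitution, so $\zeta$ and all the $(\partial^\alpha f)\circ\zeta$ generate a field of finite transcendence degree. Hence the elements $\omega(\partial^\alpha f,\zeta)$ span a space of finite dimension. By (11) it is a submodule, and its elements are thin.

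Let $f$ be a table of dimension $k$. If $\partial_0\zeta=0$, then $\zeta$ and $f\circ\zeta$ lie in $\mathcal K$, and $\omega(f,\zeta)=0$.

Suppose instead that $\partial_0\zeta\ne0$. By (11), $\omega(f,\zeta)$ is annihilated by every vector field $\sum a_i\partial_i$ that annihilates $\zeta$. Its characteristic variety therefore lies in the span of the gradients of the $\zeta_l$. This linear space has dimension at most $k$ and is not contained in $\{\xi_0=0\}$. So $\omega(f,\zeta)$ is thin.

Formula (12) shows that the property is preserved by composition. Applied to an identity $f(\cdot,h(\cdot))=0$ with nonsingular Jacobian, it shows that the property passes to the implicit function $h$. ∎

#### 3) Growth of the Flow

By the hypothesis on $V$ and Lemma 2, the elements $\omega(\partial^\alpha V,\mu)$ with $|\alpha|\le N$ span a space of dimension $O(N^{k-1})$ modulo $\mathcal T$. By (11), each of them generates in $\mathcal E/\mathcal T$ a module with $\dim\operatorname{Ch}\le k-1$. So all of them are thin.

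We have $\mathrm db=0$, $\mathrm d(V_b)=0$ and $\mathrm d\theta=0$. Also, $\theta$ is an elementary function of $(x,p)$. Modulo $\mathcal T$, we obtain

$$V_{bx}\,\mathrm dx\equiv0,\qquad \mathrm dp\equiv-V_{xx}\,\mathrm dx,\qquad(\theta_x-\theta_pV_{xx})\,\mathrm dx\equiv0 .$$

The last covector takes the value $\theta'\ne0$ on $H_p$, which spans $\ker V_{bx}$. Hence all components of $\mathrm dx$ and $\mathrm dp$ are thin.

Both $\partial_0(x,p)$ and $Y$ are elementary functions of $(x,p)$. By Lemma 2 there is a submodule $\mathcal E_0$ of finite dimension, modulo which $\partial_0\mathrm dx$, $\partial_0\mathrm dp$ and $\mathrm dY$ are $\mathcal M$-linear combinations of $\mathrm dx$ and $\mathrm dp$.

Consider the module generated by $\mathrm dx$, $\mathrm dp$ and $\mathcal E_0$. It contains $\mathrm dY$, and its characteristic variety lies in $\{\xi_0=0\}$. Since its generators are thin, this variety has dimension at most $k-1$. Therefore

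$$
t_N:=\operatorname{trdeg}_{\mathcal K}\mathcal K\big(\partial_y^\alpha Y:|\alpha|\le N\big)=O(N^{k-1}).\tag{13}
$$

#### 4) Passage to the Vertical Loop

Fix $N$. By (13), the monomials of degree at most $M$ in the components of the $\partial_y^\alpha Y$, $|\alpha|\le N$, span over $\mathcal K$ a space of dimension at most $C_NM^{t_N}$.

Form the matrix of their Taylor coefficients in $\theta$ at $\theta_0$. Its rank satisfies the same bound. By (10), its entries are meromorphic on the whole complex $y$-space. Hence all its minors of size greater than $C_NM^{t_N}$ vanish identically there.

In the spherical model, now replace $R=r_T$ by $R=r_T+2\pi il$, with $l\in\mathbb N$. The formula $\rho=\rho_0e^{-z}$ is unchanged. So system (10) with the new $\tau=1/R$ is the original system, after a translation of $z$ and a rescaling of four coordinates. Each monomial is only multiplied by a nonzero constant, and the minors still vanish.

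Let $y_*$ be the point with $\rho=2+\cos\theta_0$, $\iota=\pi/2$, $q=1$, and all other components of $\mathbf y$ zero. Genericity gives $\sin\theta_0\ne0$, and $\theta'=\rho\neq0$ at this point when $\tau=0$. So the minors are holomorphic in $(y,\tau)$ near $(y_*,0)$. Letting $l\to\infty$ shows that they vanish at $(y_*,0)$. In the flat model no limit is needed.

Thus, in the flat model, the monomials of degree at most $M$ in the functions $\theta\mapsto\partial_y^\alpha Y(\theta,y_*)$ span over $\mathbb C$ a space of dimension $O(M^{t_N})$. These functions therefore generate a field of transcendence degree at most $t_N$.

Restrict the initial data to $RL=R\ell=\bar m=0$. There the initial value of $Y$ is a system of coordinates near $y_*$. Derivatives in these coordinates are constant linear combinations of the previous ones.

Consequently, as $\theta$ varies, the $N$-jet of the flow of the reduced system along $Y_*$ stays in an algebraic variety of dimension at most $t_N$. So do all its analytic continuations. This variety contains the $N$-jets of $\Gamma$, and hence $\dim\Gamma_N\le t_N$. ∎

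### C. Proof of Proposition 3

Throughout, terms containing an omitted variable are deleted.

#### 1) Three Holonomy Maps

Put $\sigma=\sqrt{1-j^2}$ and $\beta=(1-3j^2)/\sigma$. We use the variables $\Omega,j,m$ and

$$u=\rho/\sigma-\cos\theta,\qquad P=\beta\Pi,\qquad\tilde\epsilon=\epsilon e^{-2\kappa\theta},\qquad\tilde\delta=\delta e^{-\kappa\theta}.$$

The solution $Y_*$ becomes the point where $u=2$ and the other variables vanish. Give weight 0 to $u,\Omega,j$, weight 1 to $P$, and weight 3 to $m,\tilde\epsilon,\tilde\delta$. A vector field has weight $i$ if it raises weights by $i$.

To first order in $\Pi$, with $m=\epsilon=\delta=0$, equation (8) gives

$$q=1-\Pi\sigma\sin\theta,\qquad n_3=\sigma\sin\theta-\Pi j^2\sin^2\theta,\qquad K_q/\rho=1+\Pi\,(j^2/\sigma-\sigma)\sin\theta .$$

By (9), the reduced vector field has only terms of positive weight in the new variables. Its term of weight 1 is

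$$
-\sin^2\theta\;P\partial_u-\frac{j\Pi}\sigma\,\sin\theta\,\Big(\partial_\Omega+\kappa j\,(2\tilde\epsilon\,\partial_{\tilde\epsilon}+\tilde\delta\,\partial_{\tilde\delta})\Big).\tag{14}
$$

In particular, transport along any path acts as the identity on terms of lowest weight. It is therefore unipotent on jets and has a formal logarithm.

*One turn of the loop.* Put $Z=P\partial_u$ and $\Lambda=e^{2\pi\kappa}>1$. Let $\Delta$ multiply $\tilde\delta$ by $\Lambda$ and $\tilde\epsilon$ by $\Lambda^2$. The holonomy along $[\theta_0,\theta_0+2\pi]$ is $h_0=\Delta\circ\tilde h_0$, where $\tilde h_0$ is the transport in the new variables. Integrating (14) gives

$$\log\tilde h_0=-\pi Z+(\text{terms of weight}\ge2).$$

*Circuits around the zeros of the density.* Let $\theta_+(u)$ be a root of $u+\cos\theta=0$, holomorphic near $u=2$, and put $\theta_-=2\pi-\theta_+$. Let $h_\pm$ be the holonomy along a simple positive circuit that encloses $\theta_\pm(2)$ and no other root.

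On $\{m=\tilde\epsilon=\tilde\delta=0\}$, the factor $\rho$ cancels from the reduced system. It also cancels from the linearized equations for these three variables. So these equations have no singularity inside the circuits.

Let $\mathcal I$ be the ideal $(m,\tilde\epsilon,\tilde\delta)$. It follows that $h_\pm^*-1$ maps all functions into $\mathcal I$, and maps $\mathcal I$ into $\mathcal I^2$. The same holds for $X_\pm=\log h_\pm$. Thus $X_\pm$ starts at weight 2, and its term of weight 2 has only a $\partial_P$ component.

By the equation for $\Pi$ in (9), the coefficient of this component is

$$
-\beta\oint\frac{\Psi_0\,d\theta}{\sigma^2(u+\cos\theta)^2}
=-\frac{2\pi i\,\beta}{\sigma^2}\;\partial_u\!\left(\frac{\Psi_0(\theta_\pm(u))}{\sin\theta_\pm(u)}\right),\tag{15}
$$

where $\Psi_0$ is $\Psi$ at $q=1$. Explicitly,

$$\frac{\Psi_0}{\sin\theta}=m(\cot\theta\cos\Omega-j\sin\Omega)-\tilde\epsilon\,\sigma e^{2\kappa\theta}\Big(\frac1\kappa+\cot\theta\Big)-\tilde\delta\,\frac{e^{\kappa\theta}}{\sin\theta}.$$

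#### 2) The Algebra of Leading Terms

Let $\mathfrak g$ be the Lie algebra of formal vector fields whose $N$-jets lie in $\operatorname{Lie}\Gamma_N$ for all $N$. It is stable under $h_0^*$. It contains $X_\pm$, because an algebraic group that contains a unipotent element contains the one-parameter group through it.

Let $\mathfrak a$ be the graded Lie algebra spanned by the terms of lowest weight of the elements of $\mathfrak g$. Homogeneous elements of $\mathfrak a$ with independent $N$-jets lift to elements of $\mathfrak g$ with independent $N$-jets. It therefore suffices to bound from below the dimension of the space of $N$-jets of $\mathfrak a$. We use three properties.

**(A)** *$\mathfrak a$ is a sum of eigenspaces of $\Delta^*$, and $[Z,\mathfrak a]\subset\mathfrak a$.*

Indeed, $h_0^*$ acts on leading terms as $\Delta^*$, which is diagonalizable with finitely many eigenvalues in each weight. Let $X=X_i+X_{i+1}+\dots\in\mathfrak g$, with $\Delta^*X_i=cX_i$. Then $(h_0^*-c)X$ starts with

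$$(\Delta^*-c)X_{i+1}-\pi c\,[Z,X_i].$$

Since $\Delta^*Z=Z$, its component of eigenvalue $c$ is $-\pi c[Z,X_i]$. This proves (A).

Let $\mathfrak b$ be the space of analytic germs $\phi$, independent of $P$, such that $\phi\,\partial_P\in\mathfrak a$.

**(B)** *$\mathfrak b$ contains $z_1(u^2-1)^{-3/2}$, $z_2\psi_2(u)$ and $z_3\psi_3(u)$, where $\psi_2,\psi_3\not\equiv0$ and*

$$z_1=\beta m\cos\Omega/\sigma^2,\qquad z_2=\beta\tilde\epsilon/\sigma,\qquad z_3=\beta\tilde\delta/\sigma^2 .$$

*It is closed under $(\phi,\psi)\mapsto(\phi\psi)_u$.*

The three functions are, up to constants, the components of (15) in the eigenspaces of $\Delta^*$. Here we use $\cot\theta_+=\pm iu/\sqrt{u^2-1}$. The last assertion follows from (A) and

$$[[Z,\phi\partial_P],\psi\partial_P]=-(\phi\psi)_u\,\partial_P.$$

**(C)** *$\mathfrak a$ contains an analytic field $D$ such that $DP/P$ and all other components of $D$ are independent of $P$, and*

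$$
D\Omega=m\sin\Omega/\sigma^3,\qquad Dj=-mj\cos\Omega/\sigma,\qquad Dm=0 .\tag{16}
$$

Let $4\pi iD$ be the $\Delta$-invariant part of the term of weight 3 of $X=X_++X_-$. Since $\cot\theta_-=-\cot\theta_+$, the term of weight 2 of $X$ contains no $m$. Hence $(h_0^*-\Lambda)(h_0^*-\Lambda^2)X$ has no term of weight 2. The invariant part of its term of weight 3 is $4\pi i(1-\Lambda)(1-\Lambda^2)D$. So $D\in\mathfrak a$.

The dependence on $P$ follows by counting weights, since $D$ maps functions into $\mathcal I$ and $\mathcal I$ into $\mathcal I^2$.

By invariance, the components in (16) contain neither $\tilde\epsilon$ nor $\tilde\delta$. We may compute them with $\epsilon=\delta=0$. Then $m$ is constant, and the reduced system is Hamiltonian in the pairs $(\Omega,j)$ and $(-\rho,\Pi)$, with Hamiltonian $-q$.

At $m=0$ the holonomy $h_\pm$ is trivial. By variation of constants, its term of first order in $m$ is the Hamiltonian field of $m\oint n_1K_q^{-1}d\theta$, where the integral is taken along the solutions with $m=0$. On $\{\Pi=0\}$ this function equals

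$$m\oint\frac{n_1\,d\theta}{\sigma(u+\cos\theta)}=\frac{2\pi i\,m}{\sigma}\,(j\sin\Omega-\cot\theta_\pm\cos\Omega).$$

The sum over the two signs is $4\pi i\,mj\sin\Omega/\sigma$. Its derivatives in $j$ and $\Omega$, which are tangent to $\{\Pi=0\}$, give (16). This proves (C).

#### 3) Functional Independence

Let $k_0=k_*-2$ be the number of variables other than $P$. By (B), $\mathfrak b$ contains

$$\phi_1=\frac{z_1}{(u^2-1)^{3/2}},\qquad\phi_2=(\phi_1^2)_u=\frac{-6z_1^2u}{(u^2-1)^4},\qquad\phi_3=(\phi_1\phi_2)_u=\frac{6z_1^3(1+10u^2)}{(u^2-1)^{13/2}} .$$

**Lemma 3.** *Among the quotients $\phi/\phi_1$ with $\phi\in\mathfrak b$, there are $k_0$ functionally independent ones.*

*Proof.* Let $\mathcal F$ be the field that these quotients generate. By (C),

$$[D,\phi\partial_P]=(D\phi-\phi\,DP/P)\,\partial_P .$$

Hence $D\mathcal F\subset\mathcal F$. Let $\mathcal V$ be the span, over the meromorphic germs, of the ordinary differentials of the elements of $\mathcal F$. It is stable under the Lie derivative along $D$.

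Since $\phi_1\phi_3/\phi_2^2=(1+10u^2)/(6u^2)$, we have $du\in\mathcal V$. The quotient $\phi_2/\phi_1$ gives $dz_1\in\mathcal V$, and then (B) gives $dz_2,dz_3\in\mathcal V$. By stability, $\mathcal V$ also contains $d(Dz_1)$ and $d(D^2z_1)$. It remains to show that $z_1,Dz_1,D^2z_1$ are independent functions of $(m,\Omega,j)$.

Put $\xi=m\cos\Omega$, $\zeta=m\sin\Omega$ and $f(j)=(1-3j^2)/\sigma^3$. By (16), $D\xi=-\zeta^2/\sigma^3$, $D\zeta=\xi\zeta/\sigma^3$ and $Dj=-j\xi/\sigma$. Thus

$$z_1=f\xi,\qquad Dz_1=-\frac{f\zeta^2}{\sigma^3}-\frac{jf_j\,\xi^2}{\sigma},\qquad D^2z_1=\xi\zeta^2\Big(\frac{3jf_j}{\sigma^4}+\frac{(3j^2-2)f}{\sigma^6}\Big)+O(\xi^3).$$

These functions are analytic for all $\xi,\zeta$ and $|j|<1$, so we may test independence near $\xi=0$. On $\xi=0$, the ratio $D^2z_1/(z_1Dz_1)$ depends only on $j$. It is not constant, since it has a double pole at $j^2=1/3$.

The Jacobian matrix of $z_1$, $Dz_1$ and this ratio with respect to $(\xi,\zeta,j)$ is therefore triangular on $\xi=0$, with generically nonzero diagonal. ∎

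#### 4) Counting Jets

For an analytic germ $a$ independent of $P$, put $\hat a=a\partial_u-Pa_u\partial_P$, and let $\mathfrak w=\{a:\hat a\in\mathfrak a\}$. This is a Lie algebra for $[a,b]=ab_u-a_ub$. It contains $\mathfrak b$, because $\hat\phi=[\phi\partial_P,Z]$.

Let $\mathcal R$ be the algebra of analytic germs $R$ with $R\,\mathfrak w\subset\mathfrak w$. If $a\in\mathfrak w$ and $R\in\mathcal R$, then $aR_u\in\mathcal R$, because $aR_ub=[a,Rb]-R[a,b]$.

We use a classical identity for vector fields on a line (see [19]). With $W$ the Wronskian in $u$,

$$\sum_{\pi\in S_3}\operatorname{sgn}(\pi)\,[a_{\pi(1)},[a_{\pi(2)},[a_{\pi(3)},b]]]=-2\,W(a_1,a_2,a_3)\,b .$$

To check it, note that the left side is alternating in the $a_i$ and that each of its terms contains exactly three derivatives. So it is a constant multiple of $Wb$. The choice $(a_1,a_2,a_3,b)=(1,u,u^2,1)$ gives the constant.

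Thus $W=W(\phi_1,\phi_2,\phi_3)\in\mathcal R$. The $\phi_i$ have distinct negative exponents at $u=1$, so $W$ has a pole there and $W_u\not\equiv0$. Hence $\mathcal R$ contains $W_u\,\mathfrak b$. By Lemma 3, it contains germs $R=(R_1,\dots,R_{k_0})$ whose Jacobian determinant $J$ is not identically zero.

Let $\operatorname{ord}$ denote the order of vanishing at the base point. For a polynomial $Q$, Cramer's rule gives

$$\operatorname{ord}Q(R)\le\operatorname{ord}(\partial_iQ)(R)+1+\operatorname{ord}J .$$

By induction on the degree, $\operatorname{ord}Q(R)\le(1+\operatorname{ord}J)\deg Q$ for $Q\ne0$. All the functions $Q(R)\phi_1$ belong to $\mathfrak w$. Hence, for large $N$, the $N$-jets of $\mathfrak w$ form a space of dimension at least $c_1N^{k_0}$, with $c_1>0$.

Finally, by (A), for every $a\in\mathfrak w$ and $l\ge0$ the algebra $\mathfrak a$ contains

$$(\operatorname{ad}Z)^l\,\hat a=(l+1)P^l(\partial_u^la)\,\partial_u-P^{l+1}(\partial_u^{l+1}a)\,\partial_P .$$

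The $N$-jet of its first component is obtained by applying $(l+1)P^l\partial_u^l$ to the $N$-jet of $a$. On polynomials of degree at most $N$ in $k_0$ variables, the kernel of $\partial_u^l$ has dimension at most $l(N+1)^{k_0-1}$.

So for a small $c_2>0$, each $l\le c_2N$ contributes a space of $N$-jets of dimension at least $c_1N^{k_0}/2$. Different values of $l$ give different powers of $P$, so these contributions are independent. Therefore, for large $N$,

$$\dim\Gamma_N\ge\tfrac12c_1c_2N^{k_0+1}=\tfrac12c_1c_2N^{k_*-1}.\qquad∎$$
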